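# MINIMAX REGRET OF CAUSAL CONTEXTUAL BANDITS WITH TARGETED INTERVENTIONS AT EVERY BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study simple regret in the causal contextual bandit model of Subramanian & Ravindran (2022). We attach two numbers to a causal graph with $K$ actions: a sum $\Gamma$ of minimum directed cuts, and a weighted count $D$ of the rows of its probability tables. We propose an algorithm whose regret after $T$ rounds is, up to logarithms, at most

$$\Psi(K,\Gamma,D,T)=\sqrt{\frac{\Gamma}{T}}+\min\left\{m,\ \sqrt m\left(\frac{K\Gamma}{T}\right)^{1/4}\right\},\qquad m=\min\{1,D/T\}.$$

This can reduce the budget required by earlier guarantees exponentially. We also prove that $\Psi$ is the worst-case minimax regret over graphs with these parameters, up to $T^{o(1)}$ factors, even against adaptive targeted interventions. As the budget grows, the optimal regret decays successively as $T^{-1/4}$, $T^{-3/4}$, $T^{-1}$ and $T^{-1/2}$. A further lower bound, valid on every graph, shows that the dependence on cuts is necessary.

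## 1 INTRODUCTION

A contextual bandit agent experiments in order to learn which action suits each context. When a context consists of many variables, there are too many contexts to treat separately. A causal graph can help, because different contexts act on the reward through shared mechanisms.

Subramanian & Ravindran (2022) formalized this for an agent that knows the graph, sees auxiliary variables during training only, and may target its experiments at chosen contexts. Their Theorem 3.1 bounds the simple regret. That bound grows with the number of contexts on every graph. It also requires a budget of order $K^2/p_{\min}^2$, where $p_{\min}$ is the smallest probability of a joint value of the context and the reward's parents, and it has no accompanying lower bound. We determine how much the graph can save.

**A motivating example** A customer has $k$ binary attributes $S_1,\dots,S_k$ that are visible at deployment. Another $k$ binary attributes $H_1,\dots,H_k$ are recorded only during training. A status bit $Z_i$ depends on $Z_{i-1}$, on $S_i$ and on all the $H_j$. The reward depends on the action, on $Z_k$ and on all the $H_j$.

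There are $2^k$ contexts, and the status and reward tables are exponentially large. Nevertheless, we show that $\tilde O(K(K+k)/\varepsilon^4)$ rounds suffice for regret $\varepsilon$, whatever the tables contain.

**Our framework** We keep the original model and distinguish two costs. The cut size $\Gamma$ measures how much information can travel from the context to each mechanism. The table size $D$ measures how long it takes to see the mechanisms' inputs repeatedly. Frequent inputs can be handled by estimating the tables. Rare inputs need a different method, and they determine the regret at small budgets.

### 1.1 CONTRIBUTIONS

- We prove the bound $\tilde O(\Psi)$ for every graph, all finite alphabets and every budget. The same algorithm satisfies the original distribution-dependent bound, up to a constant and a change of logarithm, without its budget requirement (Theorem 3.1).
- We prove a lower bound in terms of cuts on every graph (Theorem 3.2).
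- We show that the worst-case dependence of $\Psi$ on all four parameters is optimal up to factors $\exp(O(\sqrt{\ln T}))$ (Theorem 3.3).

### 1.2 RELATED WORK

Subramanian & Ravindran (2024) study a one-shot version of their model and bound its regret under additional assumptions. The closest tight result is due to Shahverdikondori et al. (2026). For the graph with one context variable and no auxiliary variables, they obtain the optimal active and passive rates for each context distribution. Zanette et al. (2021) and Brunskill et al. (2026) treat passive and active context sampling in linear models with known features. In our setting the corresponding features are unknown and may have exponential dimension.

Causal bandits were studied by Lattimore et al. (2016). Lu et al. (2020) and Bilodeau et al. (2022) obtain bounds in terms of the reward's parents or a d-separator, given its distribution under each action. Our cuts need not d-separate, and no distribution is given. Madhavan et al. (2024) let an earlier action influence the context, and Wang et al. (2023) study linear rewards with contexts revealed after the decision. Both are different models.

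Several of our tools are borrowed:

- Plug-in errors are controlled by $\chi^2$-type ratios in off-policy evaluation (Duan & Wang, 2020; Yin & Wang, 2020).
- Rajaraman et al. (2020) treat trajectories that leave the known states separately.
- Cérou et al. (2011) bound variances through collisions of two sample paths.
- We use medians of means (Nemirovsky & Yudin, 1983), Maurey's sampling argument (Pisier, 1981), and maximal leakage (Issa et al., 2020).
- The lower bounds use Assouad's method and Fourier sampling (cf. Bruck & Smolensky, 1992). They also use the observation of Robins & Ritov (1997) that an observed covariate with very many values can be useless.

## 2 FORMALISM

A causal model consists of a directed acyclic graph $\mathcal G$ with finite alphabets, and a distribution $\mathbb P$ that factorizes over it. The variables are an action $X\in[K]$, a reward $Y\in\{0,1\}$, and contexts $\mathcal C=\mathcal C^{tar}\cup\mathcal C^{other}$. Rewards in $[0,1]$ reduce to this case by randomized rounding. A variable $V$ has $N_V\ge2$ values, and a set $B$ has $N_B=\prod_{V\in B}N_V$ joint values. We write $S$ for the vector of main contexts $\mathcal C^{tar}$.

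The agent knows $\mathcal G$ and its alphabets, but not $\mathbb P$. Each of the $T$ training rounds takes one of two forms:

- *(Standard interaction)* The agent sees $s\sim\mathbb P$ and then selects $x$.
- *(Targeted intervention)* The agent selects both $s$ and $x$.

It then observes all remaining variables, drawn from $\mathbb P(\cdot\mid do(x),s)$. With $\mu(s,x)=\mathbb E[Y\mid do(x),s]$, its final policy $\hat\phi$ has

$$\mathrm{Regret}=\sum_s\mathbb P(s)\Big[\max_x\mu(s,x)-\mu(s,\hat\phi(s))\Big].$$

The minimax regret $R_T^*(\mathcal G)$ is the infimum of all $r$ such that some agent achieves $\mathrm{Regret}\le r$ with probability at least $0.99$ in every model on $\mathcal G$.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\mathcal R$ | auxiliary variables with a directed path to $Y$ through auxiliary variables only |
| $\mathcal V$, $n$ | $\mathcal V=\mathcal R\cup\{Y\}$ and its cardinality |
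| $PA_V$ | parents of $V$, excluding $X$ |
| row $e=(V,u)$ | a variable $V\in\mathcal V$ and a value $u$ of $PA_V$ |
| $\mathbb P(e\mid s)$ | $\mathbb P(PA_V=u\mid s)$, the probability of visiting $e$ |
| $K_V$ | $K$ if $V=Y$, otherwise $1$ |
| $\omega_V$ | $\min\{K,n\}$ if $V=Y$, otherwise $1$ |
| $\lesssim$ | inequality up to a universal constant |

A *cut for $V$* is a set $B\subseteq\mathcal C^{tar}\cup\mathcal R$ that meets every directed path from $\mathcal C^{tar}$ to $PA_V$. Endpoints and paths of length zero count. Let $\kappa_V$ be the minimum of $N_B$ over such cuts, with $N_\varnothing=1$. Define

$$\Gamma=\sum_{V\in\mathcal V}K_V\kappa_V,\qquad D=\sum_{V\in\mathcal V}\omega_VN_{PA_V}.$$

Then $\kappa_V\le\min\{N_{\mathcal C^{tar}},N_{PA_V}\}$ and $\max\{K,n\}\le\Gamma\le KD$.

### 2.1 ASSUMPTIONS

As in Subramanian & Ravindran (2022), $X\to Y$ is an edge, no context is a descendant of $X$, and there are no unobserved confounders. Their assumption (A1) excludes auxiliary confounders of a main context and $Y$. We use it in the form that no member of $\mathcal R$ is an ancestor of a main context. Thus, given $(s,x)$, the variables of $\mathcal V$ are generated from their own tables in topological order. Other auxiliary variables play no role.

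## 3 SOLUTION APPROACH

### 3.1 ALGORITHM (CUT_CCB)

Fix $T\ge3$ and $\delta\in(0,1)$. Let $t=\lfloor T/3\rfloor$, and let $b$ be the smallest odd integer at least $\ln(8K/\delta)$. Set

$$\ell=b+6+\lceil\ln\min\{D,nT\}\rceil,\qquad \rho=\sqrt{\frac{K\ln(2K)\,(\Gamma\ln(2\Gamma)+b)}{t}},\qquad J=\left\lceil\frac{\ln(2K)}\rho\right\rceil.$$

Actions are always chosen uniformly at random. Phases 1 and 2 draw contexts independently from a design $q\ge\mathbb P/2$. Standard interactions give $q=\mathbb P$. Tossing a fair coin between a standard interaction and a target drawn from a fixed distribution $\nu$ gives $q=(\mathbb P+\nu)/2$. Neither choice requires knowing $\mathbb P$.

**Algorithm 1a: Training phase**

1. *(Phase 1)* Play $t$ rounds and count the visits $c_e$ to each row. Call $e=(V,u)$ *heavy* if $c_e\ge16\ell\omega_V$, and *light* otherwise. Put $\lambda_e=\lfloor c_e/(8b)\rfloor$.
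2. *(Phase 2)* Play $t$ rounds. A visit to $(V,u)$ yields a *record*: the value of $V$, or the pair $(X,Y)$ if $V=Y$. Divide the first $b\lambda_e$ records of each heavy row equally among $b$ *bags*.
3. Compute the estimate (1) below from each bag. Let $\hat h(s,x)$ be the median of these estimates, clipped to $[0,1]$. If some heavy row has too few records, set $\hat h=0$.
4. *(Phase 3)* Play $t$ standard interactions. Let $I_i$ indicate that round $i$ visits a light row.
5. If $\sum_iI_i\le t\rho$, set $\hat g=0$. Otherwise let $\hat g$ maximize
$$\sum_{i=1}^t\Big[\hat h(S_i,\pi_f(S_i))+K\mathbf 1\{X_i=\pi_f(S_i)\}Y_iI_i\Big]$$
over all averages $f$ of $J$ members of the class $\mathcal F$ below, with repetitions allowed. Here $\pi_f(s)=\arg\max_x[\hat h(s,x)+f(s,x)]$, with fixed tie-breaking.

**Algorithm 1b: Evaluation phase** Given $s$, return $\hat\phi(s)=\pi_{\hat g}(s)$.

**Intuition behind the estimates** Write $\mu=h+g$, where $h$ is the reward earned on rounds that visit only heavy rows. The recorded tables estimate $h$. The tables behind $g$ cannot be estimated, but $g$ is a mixture of deterministic networks. The cuts limit how many functions such networks can compute, however large their tables are.

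**Definition of the estimates** A *walk* from $s$ in a bag evaluates $\mathcal R$ in topological order. At a heavy row it reads a uniformly chosen record, and at a light row it dies. Let $\hat P(w\mid s)$ be the probability, given the bag, that it survives with $PA_Y=w$. Identifying $w$ with the row $(Y,w)$, the bag's estimate is

$$\sum_{w\text{ heavy}}\hat P(w\mid s)\,\frac K{\lambda_w}\sum_{\text{records }(x',y)\text{ of }w}y\,\mathbf 1\{x'=x\}.\tag{1}$$

To define $\mathcal F$, choose any deterministic tables for $\mathcal V$ and mark any set of rows. This gives a function of $(s,x)$ that equals the computed reward if a marked row is visited, and $0$ otherwise. The class $\mathcal F$ consists of all such functions.

### 3.2 REGRET BOUND

**Theorem 3.1.** *Let $\bar m=\min\{1,\ell D/T\}$. With probability at least $1-\delta$, Cut_CCB satisfies both*

$$\mathrm{Regret}\lesssim\sqrt{\frac{\Gamma\ln(K/\delta)}T}+\min\{\bar m,\sqrt{\bar m\rho}\},\tag{2}$$

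$$\mathrm{Regret}\lesssim\sqrt{\frac\ell T}\sum_{e=(V,u)}\sum_s\mathbb P(s)\sqrt{\frac{K_V\,\mathbb P(e\mid s)}{q(s)}}.\tag{3}$$

*In particular, for $T\ge\Gamma$, we have $R_T^*(\mathcal G)\le\Psi(K,\Gamma,D,T)\operatorname{polylog}T$.*

*Proof outline.* The variance of (1) is controlled by the chance that two walks read the same record. Cuts bound this chance on average over $s$. They also give $|\mathcal F|\le(2\Gamma)^\Gamma$, so $g$ has a sparse approximation from a small class. Balancing its approximation and selection errors gives the second term of (2). Appendix A contains the full proof. ∎

### 3.3 LOWER BOUNDS

Fix an integer base at least $2$. Let $\underline\kappa_V$ be the value of $\kappa_V$ after every alphabet size is rounded down to a power of that base. If all context alphabet sizes are powers of the base, then $\underline\kappa_V=\kappa_V$. Base $2$ always gives $\underline\kappa_V\ge\max\{\sqrt{\kappa_V},\,2^{-|\mathcal C|}\kappa_V\}$.

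**Theorem 3.2.** *For every graph satisfying Section 2.1 and every $T$,*

$$R_T^*(\mathcal G)\ge\frac1{320}\min\left\{1,\ \max_{V\in\mathcal V}\sqrt{K_V\underline\kappa_V/T}\right\}.$$

**Theorem 3.3.** *There is a universal constant $c$ with the following property. Let $2\le K\le\gamma\le T$ and $d\ge\gamma/K$ be integers, and put $\Lambda=\exp(c\sqrt{\ln T})$. Some graph satisfying Section 2.1, with $K$ actions and $O(\ln T)$ variables, has*

$$\Gamma\le\Lambda\gamma,\qquad D\le\Lambda d,\qquad R_T^*(\mathcal G)\ge\Psi(K,\gamma,d,T)/\Lambda.$$

The proofs are in Appendices B and C.

**Discussion** Theorems 3.1 and 3.3 identify the worst-case regret up to $T^{o(1)}$ factors in the regret and in the parameters. For $D\ge K\Gamma$ it has the following regimes.

| Budget | Regret |
|---|---|
| $\Gamma\le T\le K\Gamma$ | $1$ |
| $K\Gamma\le T\le D$ | $(K\Gamma/T)^{1/4}$ |
| $D\le T\le D^2/(K\Gamma)$ | $D^{1/2}(K\Gamma)^{1/4}T^{-3/4}$ |
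| $D^2/(K\Gamma)\le T\le D^2/\Gamma$ | $D/T$ |
| $T\ge D^2/\Gamma$ | $\sqrt{\Gamma/T}$ |

The upper bound needs only standard interactions, while the lower bounds allow adaptive targeting. Targeting therefore does not change these worst-case exponents.

Theorem 3.2 has two consequences for specific graphs. First, suppose the context alphabet sizes are powers of a common base. Take $\delta=0.01$ and $T\ge\max\{\Gamma,\ell^2D^2/\Gamma\}$. Then

$$\sqrt{\Gamma/(nT)}\lesssim R_T^*(\mathcal G)\lesssim\sqrt{\Gamma\ln K/T}.$$

Second, for arbitrary alphabets, a family of graphs admits regret $\varepsilon$ with a budget polynomial in $(n,K,1/\varepsilon)$ if and only if $\Gamma$ is polynomially bounded in $(n,K)$.

## 4 COMPARISON WITH EARLIER GUARANTEES

**The original bound** Removing the subtracted terms from the denominators in Theorem 3.1 of Subramanian & Ravindran (2022) only decreases that bound. What remains is at least a constant times

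$$\sum_{e=(V,u)}\sum_s\sqrt{K_V\,\mathbb P(s)\,\mathbb P(e\mid s)/T}.$$

For $q=\mathbb P$, bound (3) is this expression times $\sqrt\ell$. Here $\ell\lesssim\ln(KN_{\mathcal C}/\delta)$, which is the order of the logarithm in their reward term. Thus (3) retains their guarantee at every budget, while (2) can be exponentially smaller.

**One context variable** On the graph $S\to Y\leftarrow X$ with known $\mathbb P(s)$, take $\nu\propto\mathbb P^{2/3}$. Then (3) gives $\sqrt{K\ell/T}\,\big(\sum_s\mathbb P(s)^{2/3}\big)^{3/2}$. This is within $O(\sqrt\ell)$ of the optimal rate of Shahverdikondori et al. (2026).

**The motivating example** The sets $\{Z_{i-1},S_i\}$ and $\{Z_k\}$ are cuts for $Z_i$ and $Y$, and each $H_j$ has the empty cut. Hence $\Gamma\le5k+2K$, and (2) gives the budget claimed in Section 1.

With uniform contexts, the original bound and the tabular bounds need $T\gtrsim K2^k$. The linear representation through the reward's parents has dimension $K2^{k+1}$. Bounds based on d-separators are also exponential. Indeed, the moral graph contains every path $S_i-H_j-Y$, so a separator must contain all the $S_i$ or all the $H_j$.

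## 5 CONCLUSION AND FUTURE DIRECTIONS

Directed cuts and table sizes determine the worst-case regret of causal contextual bandits at every budget, up to subpolynomial factors. Two questions remain open. The second term of $\Psi$ is optimal over the class of graphs with given parameters, but a particular graph may admit a smaller one. Our guarantees are also statistical: Cut_CCB uses exact inference and exhaustive search, and we do not claim a polynomial running time.

## A APPENDIX: PROOF OF THEOREM 3.1

We use two forms of Bernstein's inequality (Boucheron et al., 2013, Chapter 2). Consider a sum of independent centered variables, each bounded by $a$ in absolute value, with total variance at most $v$.

- Its absolute value exceeds $\sqrt{2vy}+ay$ with probability at most $2e^{-y}$.
- The largest absolute value of $K$ such sums has expectation at most $\sqrt{2v\ln(2K)}+a\ln(2K)$.

### A.1 CONSEQUENCES OF A SMALL CUT

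**Lemma A.1.**

1. *Under deterministic tables, $PA_V$ takes at most $\kappa_V$ values as $s$ varies.*
2. *In every model, $\sum_u\max_s\mathbb P(PA_V=u\mid s)\le\kappa_V$.*
3. *$|\mathcal F|\le(2\Gamma)^\Gamma$.*

*Proof.* Let $B$ be a minimum cut for $V$. Let $A$ consist of the vertices that reach $PA_V$ by a directed path, possibly of length zero, that avoids $B$. No such path contains a main context, so $A\subseteq\mathcal R$. Both $PA_V$ and all parents of $A$ lie in $A\cup B$. The value of $B$ therefore determines $PA_V$, which proves part 1.

For part 2, draw one value independently from each row's distribution, using one reward per action for the rows of $Y$. This represents the model as a mixture of deterministic tables. For every $s$, the probability $\mathbb P(PA_V=u\mid s)$ is at most the probability that $u$ is attainable under these tables. Sum over $u$ and apply part 1.

For part 3, proceed in topological order and partition the contexts $s$ by the value of $PA_V$. This partition has at most $\kappa_V$ cells. It is determined by the partitions induced by the individual parents, and those induced by main contexts are fixed.

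For $V\in\mathcal R$, the partition induced by $V$ merges some of these cells, which can be done in at most $\kappa_V^{\kappa_V}$ ways. The cells can be marked in at most $2^{\kappa_V}$ ways. At $Y$, marks and rewards allow at most $2^{(K+1)\kappa_Y}\le4^{K\kappa_Y}$ choices. These choices determine the function, so

$$|\mathcal F|\le4^{K\kappa_Y}\prod_{V\in\mathcal R}(2\kappa_V)^{\kappa_V}\le(2\Gamma)^\Gamma.\qquad∎$$

### A.2 BOUNDING THE VISIT COUNTS

Let $c\sim\mathrm{Bin}(t,p)$. Markov's inequality for $e^{-c}$ and $e^{c}$ shows that each side of

$$tp/2-y\le c\le2tp+y\tag{4}$$

fails with probability at most $e^{-y}$. If $tp<1$ and $y=\ell$, the left side is automatic. The right side then fails with probability at most $(tp)^\ell/\ell!\le tp\,e^{-\ell}$, since $\ell\ge6$.

Put $q(e)=\sum_sq(s)\mathbb P(e\mid s)$, so that $\sum_eq(e)=n$. Apply (4) with $y=\ell$ to every row in Phases 1 and 2. The total failure probability is at most $4e^{-\ell}\min\{D,nt\}\le\delta/4$. Outside this event, with $\eta=48b/t$,

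$$\text{heavy }e:\ \ \lambda_e\ge\omega_V\ \text{ and }\ \frac{q(e)}{\lambda_e}\le\eta;\qquad\quad\text{light }e:\ \ q(e)\le\frac{34\ell\omega_V}t.\tag{5}$$

These follow from $tq(e)\le2(c_e+\ell)$ and, for heavy rows, $\lambda_e\ge c_e/(16b)$. Each heavy row also receives at least $(c_e-\ell)/4-\ell\ge c_e/8\ge b\lambda_e$ records in Phase 2.

From now on, condition only on a Phase 1 outcome satisfying (5). Generate Phase 2 by giving each row an independent infinite sequence of i.i.d. records, to be read in order. We analyze the bags formed from the first $b\lambda_e$ entries of these sequences. They consist of independent records, and they equal the algorithm's bags outside the failure event above.

Let $I$ indicate a visit to a light row. Define

$$h(s,x)=\mathbb E[Y(1-I)\mid do(x),s],\qquad g=\mu-h,\qquad m_0(s)=\mathbb P(I=1\mid s),$$

and $m_0=\sum_s\mathbb P(s)m_0(s)$. Since $I$ does not depend on the action, $0\le g(s,x)\le m_0(s)$.

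### A.3 BOUNDING THE ERROR ON HEAVY ROWS

A walk reads at most one record per variable. Averaged over the bag, it therefore follows the true model until it dies. In particular, (1) is unbiased for $h(s,x)$.

**Lemma A.2.** *Let a procedure adaptively read at most one record for each variable of $\mathcal R$ and output $O_1\in[0,1]$. Run a walk from $s$ in the same bag with independent choices. Let $O_2\in[0,1]$ be a function of its trajectory. Then*

$$\mathbb E[O_1O_2]\le\mathbb E\Big[O_1\Big(\mathbb EO_2+\sum_{e\text{ read by the procedure}}\frac{\mathbb P(e\mid s)}{\lambda_e}\Big)\Big].$$

*Proof.* Condition on the procedure's history, and replace the records it read by fresh samples. The new bag has the original, unconditional distribution. Run the walk in both bags with the same choices of positions. The two runs agree unless the run in the new bag reads a replaced record. It reads the replaced record of row $e$ with probability at most $\mathbb P(e\mid s)/\lambda_e$. ∎

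**Lemma A.3.** *For every $x$, the variance of (1) is at most a number $v(s)$ satisfying*

$$v(s)\le\frac{2(K+n)\eta}{q(s)},\qquad\sum_sq(s)v(s)\le2\eta\Gamma.$$

*Proof.* All sums below run over heavy rows. Define

$$v_1(s)=\sum_{e=(V,u),\,V\in\mathcal R}\frac{\mathbb P(e\mid s)^2}{\lambda_e},\qquad v_2(s)=K\sum_w\frac{\mathbb E[\hat P(w\mid s)^2]}{\lambda_w}.$$

Condition on the records of $\mathcal R$. The reward averages in (1) are independent, with variances at most $K/\lambda_w$. So the expected conditional variance is at most $v_2(s)$.

The conditional mean is the mean output of a walk that returns $\mathbb E[Y\mid w,x]$ on reaching a heavy $w$, and $0$ otherwise. Lemma A.2, applied to two such walks, bounds its variance by $v_1(s)$. We may therefore take $v=v_1+v_2$.

*Pointwise bound.* By (5), $\mathbb P(e\mid s)/\lambda_e\le\eta/q(s)$. Hence $v_1(s)\le n\eta/q(s)$. Lemma A.2, with both outputs indicating arrival at $w$, gives

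$$\mathbb E[\hat P(w\mid s)^2]\le\mathbb P(w\mid s)^2+\mathbb E\Big[\mathbf 1\{\text{walk reaches }w\}\sum_{e\text{ read}}\frac{\mathbb P(e\mid s)}{\lambda_e}\Big].\tag{6}$$

The last term is at most $\mathbb P(w\mid s)\,n\eta/q(s)$. Thus $v_2(s)\le(K+Kn/\omega_Y)\eta/q(s)$. Since $Kn/\omega_Y=\max\{K,n\}$, the first claim follows.

*Average bound.* Lemma A.1 and (5) give, for each $V$,

$$\sum_sq(s)\sum_{e=(V,u)}\frac{\mathbb P(e\mid s)^2}{\lambda_e}\le\sum_{e=(V,u)}\frac{q(e)}{\lambda_e}\max_s\mathbb P(e\mid s)\le\eta\kappa_V.\tag{7}$$

If $\omega_Y=K$, then $K/\lambda_w\le1$. In this case (6) gives $v_2(s)\le K\sum_w\mathbb P(w\mid s)^2/\lambda_w+v_1(s)$, and (7) proves the claim.

Now suppose $\omega_Y=n$. Take the sets $B$ and $A$ from the proof of Lemma A.1 for $V=Y$. For each value $\beta$ of $B$, consider the walk that fixes $B=\beta$ and evaluates only $A$. Let $\hat P_\beta(w)$ be its probability, given the bag, of reaching $w$.

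Couple all walks by choosing one position per row in advance. If the walk from $s$ reaches $w$, then so does one of the walks with $B$ fixed. Hence $\hat P(w\mid s)\le\sum_\beta\hat P_\beta(w)$. Apply Lemma A.2 with a fixed-$B$ walk as the procedure, average over $s\sim q$, and use (5):

$$\sum_sq(s)\,\mathbb E[\hat P(w\mid s)^2]\le\sum_\beta\mathbb E[\hat P_\beta(w)]\,\big(q(w)+n\eta\big).$$

Here $(q(w)+n\eta)/\lambda_w\le2\eta$ and $\sum_{\beta,w}\hat P_\beta(w)\le\kappa_Y$. So $\sum_sq(s)v_2(s)\le2\eta K\kappa_Y$. Adding the bound (7) for $v_1$ completes the proof. ∎

We now pass to the median. By Chebyshev's inequality and a union bound over subsets of bags, $|\hat h(s,x)-h(s,x)|$ exceeds $2z\sqrt{v(s)}$ with probability at most $z^{-b}$, for $z\ge1$. Integrating this tail and summing over actions gives

$$\mathbb E\max_x|\hat h(s,x)-h(s,x)|^{b/2}\le2K\big(2\sqrt{v(s)}\big)^{b/2}.$$

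Apply Minkowski's inequality in $L^{b/2}$ and then Markov's inequality. With probability at least $1-2Ke^{-b}\ge1-\delta/4$,

$$Z:=\sum_s\mathbb P(s)\max_x|\hat h(s,x)-h(s,x)|\le2e^2\sum_s\mathbb P(s)\sqrt{v(s)}.\tag{8}$$

### A.4 BOUNDING THE ERROR ON LIGHT ROWS

Condition also on Phase 2. For $s\sim\mathbb P$, put

$$W(\pi)=\mathbb E_s(\hat h+g)(s,\pi(s)),\qquad W^*=\mathbb E_s\max_x(\hat h+g)(s,x).$$

**Lemma A.4.** *With probability at least $1-3e^{-b}$,*

$$W^*-W(\hat\phi)\lesssim\min\{m_0,\sqrt{m_0\rho}\}.$$

*Proof.* The policy $\pi_0$ maximizes $\hat h$, so $W^*-W(\pi_0)\le m_0$. If $\rho\ge1$, the algorithm returns $\pi_0$ and the claim follows.

Assume $\rho<1$. Then $t\rho\ge t\rho^2\ge2b$. Apply (4) to $\sum_iI_i$ with $y=b$. If the first branch of Step 5 is taken, then $m_0\le3\rho$ and the claim follows again. If the second is taken, then $m_0\ge\rho/4$. It therefore suffices to bound the loss of the maximizer in Step 5 by a constant times $\sqrt{m_0\rho}+\rho$. Let $\Pi$ be the set of policies searched there. It contains $\pi_0$ and does not depend on Phase 3.

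*Approximation.* Draw deterministic tables as in Lemma A.1 and mark the light rows. The resulting member of $\mathcal F$ has mean $g$. Let $f$ be the average of $J$ independent copies. Bernstein's inequality and $\ln(2K)/J\le\rho$ give

$$\mathbb E\max_x|f(s,x)-g(s,x)|\le\sqrt{2m_0(s)\rho}+\rho.$$

Average over $s$, use Jensen's inequality, and fix an $f$ that is no worse than the expectation. This yields $W^*-\max_\Pi W\le2\sqrt{2m_0\rho}+2\rho$.

*Selection.* Subtract $\max_x\hat h(S_i,x)$ from each summand in Step 5, which does not change the maximizer. The summand becomes

$$K\mathbf 1\{X_i=\pi(S_i)\}Y_iI_i-\Delta_\pi(S_i),\qquad\Delta_\pi(s)=\max_x\hat h(s,x)-\hat h(s,\pi(s))\in[0,1].$$

Let $G(\pi)=\max_\Pi W-W(\pi)$. Comparing $\pi$ with $\pi_0$ gives $\mathbb E\Delta_\pi\le m_0+G(\pi)$. The summand's second moment is therefore at most $Km_0+\mathbb E\Delta_\pi\le2Km_0+G(\pi)$.

Lemma A.1 and $J\le2\ln(2K)/\rho$ give $K(\ln(2|\Pi|)+b)/t\lesssim\rho$. Apply Bernstein's inequality and a union bound. With probability at least $1-e^{-b}$, the empirical mean of every $\pi\in\Pi$ has error

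$$\lesssim\sqrt{(m_0+G(\pi))\rho}+\rho.$$

Comparing the empirical maximizer $\hat\pi$ with the best member of $\Pi$ gives $G(\hat\pi)\lesssim\sqrt{(m_0+G(\hat\pi))\rho}+\rho$. Hence $G(\hat\pi)\lesssim\sqrt{m_0\rho}+\rho$. ∎

### A.5 DERIVING THE FINAL BOUNDS

The failure probabilities sum to less than $\delta$, and

$$\mathrm{Regret}\le2Z+W^*-W(\hat\phi).$$

Since $\mathbb P\le2q$, Lemma A.3, Jensen's inequality and (8) give $Z\lesssim\sqrt{\Gamma b/T}$. By (5), $m_0\le68\ell D/t$, so $m_0\lesssim\bar m$. Lemma A.4 now gives (2).

For (3), use the pointwise bound of Lemma A.3 in (8). Because $\sum_u\sqrt{\mathbb P(PA_V=u\mid s)}\ge1$ for each $V$,

$$\sqrt{K+n}\le2\sum_{e=(V,u)}\sqrt{K_V\mathbb P(e\mid s)}.$$

This bounds $Z$ by a constant times the right side of (3). For a light row, (5) and $\omega_V\le K_V$ give

$$\mathbb P(e\mid s)\le\sqrt{\frac{34\ell K_V\mathbb P(e\mid s)}{t\,q(s)}}.$$

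Summing over light rows and averaging over $s\sim\mathbb P$ bounds $m_0$ in the same way. ∎

## B APPENDIX: PROOF OF THEOREM 3.2

### B.1 A TESTING LEMMA

Draw $\theta\in\{0,1,\dots,K\}^N$ with independent coordinates. Each is $0$ with probability $1/2$ and is otherwise uniform on $[K]$. Let $P_\theta$ be the law of the observations. Write $\theta^{i\to x}$ for $\theta$ with coordinate $i$ set to $x$.

**Lemma B.1.** *Suppose that, with prior probability at least $0.99$,*

$$\sum_{i:\theta_i=0}\ \sum_{x\in[K]}\mathrm{KL}(P_\theta\,\|\,P_{\theta^{i\to x}})\le NK/64.\tag{9}$$

*Then every estimator $\hat\theta$ satisfies $\frac1N\sum_i\Pr(\theta_i\ne0,\ \hat\theta_i\ne\theta_i)\ge0.15$.*

*Proof.* By the form of the prior,

$$\Pr(\hat\theta_i=\theta_i\ne0)=\mathbb E\Big[\frac{\mathbf 1\{\theta_i=0\}}K\sum_xP_{\theta^{i\to x}}(\hat\theta_i=x)\Big].$$

Replacing $P_{\theta^{i\to x}}$ by $P_\theta$ makes this at most $1/(2K)\le1/4$. By Pinsker's and Jensen's inequalities, the cost of this replacement, averaged over $i$, is at most $0.01+\sqrt{1/128}<0.1$. Subtract the total from $\Pr(\theta_i\neq0)=1/2$. ∎

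We also use the fact that a variable in $[0,1]$ with mean at least $0.12$ is at least $1/20$ with probability at least $0.07$.

### B.2 ROUTING A HARD PROBLEM THROUGH THE GRAPH

Fix $V$ and the base $a$. Give each $W\in\mathcal C^{tar}\cup\mathcal R$ capacity $\lfloor\log_aN_W\rfloor$. The integral max-flow min-cut theorem provides $\log_a\underline\kappa_V$ directed paths from $\mathcal C^{tar}$ to $PA_V$ that together respect these vertex capacities. Start each path at its last main context.

Send an independent uniform base-$a$ digit along each path. Each vertex stores the digits of the paths through it. Then $S$ is uniform on $N=\underline\kappa_V$ values, and $PA_V$ determines its index $i\in[N]$. Variables not otherwise specified are constant. Put

$$\varepsilon=\tfrac1{16}\min\{1,\sqrt{K_VN/T}\}.$$

We use $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12\pm\varepsilon))\le4\varepsilon^2$.

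*Case $V=Y$.* Give the reward mean $\frac12+\varepsilon\mathbf 1\{x=\theta_i\}$. In the chain rule for KL divergence, each round contributes to at most one pair $(i,x)$. The sum in (9) is therefore at most $4T\varepsilon^2\le NK/64$.

*Case $V\in\mathcal R$.* Use Lemma B.1 with two alternatives. Let $V$ be a bit with mean $\frac12$, $\frac12+\varepsilon$ or $\frac12-\varepsilon$ when $\theta_i$ is $0$, $1$ or $2$. Copy this bit along an auxiliary path to a parent of $Y$. The copying vertices are descendants of $V$, so they carry no digits. Action $1$ earns the bit, action $2$ earns its complement, and other actions earn $0$. The sum in (9) is at most $8T\varepsilon^2\le2N/64$.

In both cases, each error counted by Lemma B.1 costs at least $\varepsilon$ in its context. So the regret is at least $\varepsilon/20$ with probability at least $0.07$ under the prior, and hence in some model. ∎

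## C APPENDIX: PROOF OF THEOREM 3.3

Put $m=\min\{1,d/T\}$ and $M=\lceil2\gamma/K\rceil$. Then $2\le M\le\gamma$.

If $m\le\sqrt{\gamma/T}$, then $\Psi\le2\sqrt{\gamma/T}$. The graph $S\to Y\leftarrow X$ with $N_S=M$ has $\Gamma\le3\gamma$ and $D\le3d$, and Theorem 3.2 gives the result.

Assume from now on that $m>\sqrt{\gamma/T}$. The second term of $\Psi$ is then the larger one. Write $\preceq$ for inequality up to a factor $\exp(O(\sqrt{\ln T}))$.

### C.1 PARAMETERS

Let $L=2^p$ be the smallest power of two with $L\ge\max\{2,1/m\}$, so that $1/m\le L\le2/m$. Put $t_0=\lceil100T/(ML^2)\rceil$. Since $T/(ML^2)\ge1/4$, we have $t_0\lesssim T/(ML^2)$.

Let $k$ be the smallest positive integer such that

$$N:=2^{k^2}\ge\max\big\{K,\sqrt{2^{k+2}t_0}\big\}.$$

By minimality, $k=O(\sqrt{\ln T})$ and $N\le2^{3k}\max\{K,\sqrt{t_0}\}$. Set

$$y=\ln(200NK),\qquad\varepsilon=\frac{\sqrt{K/N}}{8y},\qquad Q=\max\left\{2^{k+2}t_0,\ \left\lceil\frac{32\ln(200K)}{\varepsilon^2}\right\rceil\right\}.$$

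These choices give

$$\varepsilon\le1/8,\qquad\min\{1,(K^2/t_0)^{1/4}\}\preceq\varepsilon,\qquad Q\preceq t_0.\tag{10}$$

### C.2 THE GRAPH

The main contexts are independent uniform roots: $S_0\in[M]$, bits $U_1,\dots,U_p$, and vectors $S_1,\dots,S_k\in\mathbb F_2^k$. Call $(S_0,U)$ the *block*, so that there are $ML$ blocks. In this appendix, $s=(s_1,\dots,s_k)$ denotes one of the $N$ contexts within a block.

The other variables are as follows.

- $U'_1,\dots,U'_p$ are independent uniform root bits.
- $F_i=F_{i-1}\mathbf 1\{U_i=U'_i\}$ for $i\le p$, with $F_0=1$. A round is *flagged* if $F_p=1$. This has probability $1/L$ whatever the agent does.
- $H$ has parents $F_p,U'_1,\dots,U'_p$. On flagged rounds it equals $(U',z)$, where the *label* $z$ is uniform on $[Q]$. Otherwise $H=\bot$.
- For $i\le k$, the bit $A_i$ has parents $S_0,S_i,H$.
- $Y$ has parents $S_0,H,A_1,\dots,A_k,X$.

The sets $\{F_p,S_0,S_i\}$ and $\{F_p,S_0,A_1,\dots,A_k\}$ are cuts for $A_i$ and $Y$. Each has $2^{k+1}M$ values. Every other $\kappa_V$ is at most $4$, and $n=O(\ln T)$. Hence

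$$\Gamma\preceq KM\lesssim\gamma,\qquad D\lesssim nM2^kLQ\preceq MLt_0\lesssim T/L\le d.$$

### C.3 RANDOM TABLES

If $H=\bot$, set all $A_i$ and $Y$ to zero. Otherwise $(S_0,H)$ identifies the block and the label. We draw the remaining tables independently for each block, once before training.

For $j\in(\mathbb F_2^k)^k$, let $\chi_j(s)=(-1)^{\sum_i\langle j_i,s_i\rangle}$. Draw $\theta=(\theta_s)_s$ from the prior of Lemma B.1, and define

$$f_x(j)=\varepsilon\sum_s\Big(\mathbf 1\{\theta_s=x\}-\frac1{2K}\Big)\chi_j(s).$$

Call $\theta$ *good* if $|f_x(j)|\le1/4$ for all $x$ and $j$. By Bernstein's inequality, each sum over $s$ exceeds $2y\sqrt{N/K}$ in absolute value with probability at most $2e^{-y}$. So $\theta$ is good with probability at least $0.99$.

Independently for each label $z$, draw $j^z$ uniformly. Given $j^z$, draw independent signs $\tau_{z,x}$ with means $f_x(j^z)$, clipped to $[-1,1]$ if necessary. Define the deterministic tables

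$$A_i=\langle j_i^z,s_i\rangle,\qquad Y=\frac{1+\tau_{z,x}(-1)^{\sum_iA_i}}2.$$

In this block the mean reward is $(1+\xi(s,x))/(2L)$, where

$$\xi(s,x)=\frac1Q\sum_z\tau_{z,x}\,\chi_{j^z}(s).$$

For good $\theta$, orthogonality of the characters gives $\mathbb E[\xi(s,x)\mid\theta]=\varepsilon(\mathbf 1\{\theta_s=x\}-\frac1{2K})$. Fix $s$. By Hoeffding's inequality, all $K$ values $\xi(s,x)$ lie within $\varepsilon/4$ of their means, except with probability $2Ke^{-Q\varepsilon^2/32}\le0.01$. Thus, for each block and each $s$, with probability at least $0.98$,

$$\theta_s\ne0\ \Longrightarrow\ \text{every action other than }\theta_s\text{ loses at least }\varepsilon/(4L).\tag{11}$$

### C.4 THE INFORMATION AVAILABLE IN ONE BLOCK

A flagged round in a block acts as a *query* $(s,x)$. It reveals a uniform label $z$, the bits $\langle j_i^z,s_i\rangle$, and the sign $\tau_{z,x}$. Let $P_\theta$ be the law of a transcript, averaged over all $j^z$ and $\tau_{z,x}$.

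**Lemma C.1.** *For every adaptive procedure making $t_0$ queries, (9) holds for every good $\theta$.*

*Proof.* Suppose $\theta_s=0$. Passing to $\theta^{s\to x}$ adds $\varepsilon\chi_j(s)$ to $f_x(j)$ and leaves the other functions unchanged. No clipping occurs under either parameter.

Consider a label that has appeared $r$ times. Its observed bits confine $j^z$ to an affine subspace $\mathcal J$ of size at least $N2^{-kr}$. Its signs $\tau_{x'}$ are known for a set $\mathcal X$ of at most $r$ distinct actions. The likelihood of these answers is

$$\mathcal L_r(\theta)=\frac1N\sum_{j\in\mathcal J}\prod_{x'\in\mathcal X}\frac{1+\tau_{x'}f_{x'}(j)}2.$$

Let $\pi$ be the corresponding posterior of $j^z$ under $\theta$. Each factor lies in $[3/8,5/8]$, so

$$\max_j\pi(j)\le(5/3)^r/|\mathcal J|\le2^{(k+1)r}/N.$$

Write $\mathcal L_r(\theta^{s\to x})/\mathcal L_r(\theta)=1+a_r(s,x)$. Then $a_r(s,x)=0$ if $x\notin\mathcal X$, and otherwise

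$$a_r(s,x)=\varepsilon\sum_j\frac{\pi(j)\,\tau_x}{1+\tau_xf_x(j)}\,\chi_j(s).$$

In particular, $|a_r|\le4\varepsilon/3\le1/6$. Extend this formula to all $s$. Parseval's identity gives

$$\sum_{s,x}a_r(s,x)^2\le\frac{16}9\,r\,\varepsilon^2N\max_j\pi(j)\le\varepsilon^22^{(k+2)r}.\tag{12}$$

Now consider a query whose label appears for the $r$th time. The tables of different labels are independent given $\theta$. So the conditional likelihood ratio of the new answer is $\varrho=(1+a_r)/(1+a_{r-1})$, with $a_0=0$. Since KL divergence is at most $\chi^2$ divergence, the conditional KL divergence is at most the conditional $P_\theta$-expectation of

$$\frac{(\varrho-1)^2}\varrho=\frac{(a_r-a_{r-1})^2}{(1+a_r)(1+a_{r-1})}\le3(a_r^2+a_{r-1}^2).$$

By (12) and the chain rule, this query contributes at most $6\varepsilon^2\,\mathbb E\,2^{(k+2)r}$ to the sum in (9).

The labels drawn are independent and uniform whatever the queries are. At query $i$, therefore, $r-1\sim\mathrm{Bin}(i-1,1/Q)$, and

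$$\mathbb E\,2^{(k+2)r}\le2^{k+2}\exp(2^{k+2}t_0/Q)\le2^{k+2}e.$$

The whole sum is at most $6e\,\varepsilon^2\,2^{k+2}t_0\le6e\,\varepsilon^2N^2=6eNK/(64y^2)$. This is at most $NK/64$ because $y>6$. ∎

### C.5 DERIVING THE FINAL BOUND

Fix any agent. A block *overflows* if it receives more than $t_0$ flagged rounds. The expected total number of flagged rounds is $T/L$. So the overflow probability, averaged over the $ML$ blocks, is at most $T/(ML^2t_0)\le0.01$.

For a fixed block, turn the agent into a query procedure as follows. Simulate the other blocks from the prior, together with all contexts and flags. Forward the flagged rounds of the fixed block as queries. Stop with an arbitrary answer if the block is about to overflow, and pad with dummy queries if fewer than $t_0$ are used. Unless the block overflows, this procedure returns the agent's policy on that block.

Lemmas B.1 and C.1 apply to this procedure. Together with (11), they show that the expected fraction of contexts in which the agent loses at least $\varepsilon/(4L)$ is at least $0.15-0.01-0.02=0.12$. Hence, in some fixed model, its regret is at least $\varepsilon/(80L)$ with probability at least $0.07$. This gives $R_T^*(\mathcal G)\ge\varepsilon/(80L)$.

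Finally, $t_0\lesssim KT/(\gamma L^2)$ and $L\le2/m$. By (10),

$$\min\left\{m,\ \sqrt m\left(\frac{K\gamma}T\right)^{1/4}\right\}\lesssim\frac1L\min\left\{1,\left(\frac{K^2}{t_0}\right)^{1/4}\right\}\preceq R_T^*(\mathcal G).$$

The left side is at least $\Psi(K,\gamma,d,T)/2$, which proves the theorem. ∎
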